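# SHARP LIMITS ON ABSOLUTE ERRORS IN THE PROXIMAL POINT ALGORITHM FOR MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The inexact proximal point algorithm of Amir and Petrot allows errors in optimality but none in its descent constraint. We let the $k$th iterate be displaced by at most $\delta_k$, as in Rockafellar's criterion, and determine which sequences $\{\delta_k\}$ force all bounded runs to converge. The $m$ objectives are locally Lipschitz and quasiconvex, the feasible set in $\mathbb R^n$ is closed and convex, the proximal weights are bounded above and away from zero, and the relative tolerances are square summable. If $\min\{m,n\}\ge2$, no rate of decay suffices: $\delta_k$ must eventually vanish. The same holds for convex objectives if $\min\{m,n\}\ge3$, while for $\min\{m,n\}=2$ the exact convex condition is $\sum k\delta_k<\infty$. For $m,n\ge2$, some rule for selecting subproblem solutions restores convergence on all quasiconvex problems if and only if $\sum_k(k^{-1}\sum_{l\ge k}\delta_l)^{1/2}<\infty$.

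**KEYWORDS:** Multiobjective optimization; Proximal point algorithm; Quasiconvex functions; Computational errors; Counterexamples.

**AMS Subject Classification:** 90C29, 90C26, 65K05.

## 1. Introduction

Proximal subproblems are rarely solved exactly. For one convex objective that has a minimizer, Rockafellar [13] showed that convergence survives if the $k$th iterate is computed to within $\delta_k$, where $\sum\delta_k<\infty$. This paper asks what remains of that theorem for several objectives.

For vectors in $\mathbb R^m$, let $\preceq$ and $\prec$ denote componentwise weak and strict inequality. We consider the problem

$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m,\tag{1.1}$$

and put $\Omega(x):=\{q\in C:F(q)\preceq F(x)\}$.

In 2005, Bonnel, Iusem and Svaiter [6] introduced exact and inexact proximal methods for convex vector problems. In 2007, Ceng and Yao [7] gave versions with absolute and relative tolerances. Later, Apolinário et al. [2] treated quasiconvex objectives, and Bento et al. [3, 4] treated nonconvex nonsmooth ones. In 2020, Amir and Petrot [1] accepted $\epsilon$-quasi weak Pareto solutions of the subproblems. Their Theorem 4.2 gives full convergence for quasiconvex $F$ and convex $C$, under summable relative tolerances and a completeness assumption.

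These methods keep $x^{k+1}$ in $\Omega(x^k)$, a property that an arbitrarily small numerical error can destroy. Recently, Fan, Tang and Yang [9] allowed summable absolute tolerances in a convex proximal gradient method with a line search. Their algorithm and error test differ from those studied here.

We add Rockafellar's errors to the algorithm of [1], under the assumptions of Sections 2 and 4.1 and without its stopping test. Call $\{\delta_k\}$ *safe* for a class of problems if all bounded runs on problems of that class converge. We prove that the following conditions are necessary and sufficient for safety.

| | $\min\{m,n\}=1$ | $\min\{m,n\}=2$ | $\min\{m,n\}\ge3$ |
|---|---|---|---|
| convex | $\sum\delta_k<\infty$ | $\sum k\delta_k<\infty$ | $\delta_k=0$ eventually |
| quasiconvex | $\sum\delta_k<\infty$ | $\delta_k=0$ eventually | $\delta_k=0$ eventually |

Thus Theorem 4.2 of [1] cannot be extended to any positive sequence of such errors, however fast it decays. The examples for the last two columns are $C^\infty$ and use the ordinary equal-weight scalarization.

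The subproblem usually has many solutions, so one may hope to select a more stable one. We find the exact limit of this approach for quasiconvex problems with $m,n\ge2$. Put

$$R_k:=\sum_{l\ge k}\delta_l .$$

If $\sum\sqrt{R_k/k}<\infty$, a max-type selection makes all bounded runs converge. Otherwise no selection rule does.

## 2. Preliminaries

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex. Each $f_i:\mathbb R^n\to\mathbb R$ is locally Lipschitz, quasiconvex, and bounded below on $C$. We call $F$ convex if every $f_i$ is convex. The closed ball of radius $\rho$ about the origin is $B_\rho$.

Let $\epsilon\in\mathbb R^m_+$. A point $y\in D$ is an *$\epsilon$-quasi weak Pareto solution* of a map $G$ on $D$ if no $q\in D$ satisfies $G(q)+\|q-y\|\epsilon\prec G(y)$.

A point $z\in C$ is *Pareto-Clarke critical* if $\max_if_i^\circ(z;v)\ge0$ for all $v$ in the tangent cone $T_C(z)$, where $f_i^\circ$ is the Clarke directional derivative.

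Prescribing level sets of convex functions is a known source of counterexamples; see Bolte and Pauwels [5] and the references there. We need an elementary version for hyperplanes.

**Lemma 2.1.** *Let $H_1,H_2,\dots$ be affine functions with $H_j<H_{j+1}$ on $B_5$. There exist a convex $g\in C^\infty(\mathbb R^n)$, bounded below, and numbers $\eta_j\in(0,\frac12]$ such that on $B_2\cap\{H_j=0\}$ the function $g$ is constant and $\nabla g=\eta_j\nabla H_j$.*

*Proof.* Choose $r_j>0$ with $H_{j+1}-H_j\ge4r_j$ on $B_5$. Choose a smooth convex $\kappa$ with $\kappa(s)=s_+$ for $|s|\ge1$. Put

$$G_j=\eta_j(H_j+2r_j),\qquad \xi_j=\eta_jr_j/2,\qquad Q_j=\xi_j\,\kappa\big((G_{j+1}-G_j)/\xi_j\big).$$

Take $\frac12\ge\eta_1\ge\eta_2\ge\cdots>0$ decreasing so fast that $|G_{j+1}|\le\xi_j$ on $B_5$ and $\|Q_j\|_{C^j(B_5)}\le2^{-j}$. This is possible because, for each $j$, the coefficients of the affine argument of $\kappa$ are bounded independently of the $\eta$'s.

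On $B_5$ we have $Q_j=0$ where $H_j\ge-r_j$, and $Q_j=G_{j+1}-G_j$ where $H_j\le-3r_j$. Hence $G_1+\sum_{i<j}Q_i=G_j$ near any point where $H_j\le0$. Likewise, all $Q_i$ with $i\ge j$ vanish near any point where $H_j\ge0$.

Every partial sum of $g_0:=G_1+\sum_jQ_j$ therefore coincides locally with $G_1$ or with some $G_j+Q_j$, and so is convex. Thus $g_0$ is smooth and convex in the interior of $B_5$, and equals $G_j$ near $\{H_j=0\}$.

Let $\varphi(x)=\phi(\|x\|^2)$, where $\phi$ is smooth, vanishes on $(-\infty,9]$, and has $\phi''>0$ on $(9,\infty)$. Let $\zeta$ be a smooth cutoff equal to $1$ on $B_4$ and supported in the interior of $B_5$. The Hessian of $\varphi$ is positive definite outside $B_3$, so $g=\zeta g_0+M\varphi$ works for large $M$. □

We will use $\varphi$ again. It is smooth and convex, vanishes on $B_3$, and grows at least quadratically.

## 3. Optimality conditions

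Let $x\in C$, $\lambda>0$, $e\succ0$ and $\sigma\in[0,1)$, with $0<a\le\lambda e_i\le b$ for all $i$. Following [1, (4.2)–(4.3)], call $y$ an *admissible step* from $x$ if it is an $\epsilon$-quasi weak Pareto solution of $F+\frac\lambda2\|\cdot-x\|^2e$ on $\Omega(x)$ for some $\epsilon$ with

$$0\preceq\epsilon\preceq\sigma\tfrac\lambda2\|y-x\|e .$$

**Proposition 3.1.** *Let $y$ be an admissible step from $x$, and let $s=\|y-x\|$. For every $q\in\Omega(x)$,*

$$\langle x-y,q-y\rangle\le\max_i\frac{f_i(q)-f_i(y)}{\lambda e_i}+\frac12\|q-y\|^2+\frac\sigma2s\|q-y\|.\tag{3.1}$$

*Moreover:*

(i) $\max_i\,(f_i(x)-f_i(y))\ge\frac12a(1-\sigma)s^2$.

(ii) *If $q\in\Omega(y)$, then $\langle x-y,q-y\rangle\le\frac\sigma2s\|q-y\|$.*

(iii) *Let $F$ be convex, and let $q\in C$ satisfy $f_i(q)\le f_i(y)$ whenever $f_i(y)=f_i(x)$. Then*

$$\langle x-y,q-y\rangle\le\tfrac1a\max_i\,(f_i(q)-f_i(y))_++\tfrac\sigma2s\|q-y\|.$$

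*Proof.* By definition, some $i$ satisfies

$$f_i(q)+\tfrac{\lambda e_i}2\|q-x\|^2+\epsilon_i\|q-y\|\ge f_i(y)+\tfrac{\lambda e_i}2s^2 .$$

Dividing by $\lambda e_i$ and expanding the square gives (3.1). Taking $q=x$ gives (i).

In (ii) and (iii), the point $y+\tau(q-y)$ belongs to $\Omega(x)$ for small $\tau>0$, and in (ii) it belongs to $\Omega(y)$. Insert it in (3.1), divide by $\tau$, and let $\tau\downarrow0$. □

**Proposition 3.2.** *Let $C=\mathbb R^n$, let $F$ be $C^1$, and let $\sum_if_i+\frac14\|\cdot\|^2$ be convex. Suppose that $y\in\Omega(x)$, that $f_i(y)=f_i(x)$ for $i<m$, and that*

$$x-y=\nabla f_m(y)+\sum_{i<m}\mu_i\nabla f_i(y),\qquad\mu_i\ge1 .$$

*Then $y$ is the unique minimizer of $\Phi=\sum_if_i+\frac12\|\cdot-x\|^2$ on $\Omega(x)$.*

*Proof.* The function $\Phi$ is strongly convex, and $\nabla\Phi(y)=-\sum_{i<m}(\mu_i-1)\nabla f_i(y)$. For $q\in\Omega(x)$ and $i<m$, quasiconvexity gives $\langle\nabla f_i(y),q-y\rangle\le0$. Hence $\langle\nabla\Phi(y),q-y\rangle\ge0$. □

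## 4. Perturbed Proximal Point Algorithm

### 4.1. Algorithm

Take $\lambda_k>0$, unit vectors $e^k\succ0$, and $\sigma_k\in[0,1)$ such that

$$0<a\le\lambda_ke^k_i\le b\quad\text{for all }i,k,\qquad\sum_k\sigma_k^2<\infty .$$

Let $\delta_k\ge0$.

INITIALIZATION: Pick $x^1\in C$.

PROXIMAL STEP: Pick an admissible step $y^k$ from $x^k$ for the parameters $\lambda_k,e^k,\sigma_k$.

ERROR: Take any $x^{k+1}\in C$ with $\|x^{k+1}-y^k\|\le\delta_k$.

We call $\{x^k\}$ a *$\delta$-run* and write $s_k=\|y^k-x^k\|$. For $\delta_k\equiv0$ this is the iteration of [1]. We do not stop at critical points; Remark 5.7 discusses the effect of doing so.

### 4.2. Existence of iterates

We use two standard choices of $y^k$. The *sum step* of [6], with $\lambda_k=e_i^k=m^{-1/2}$, is

$$y^k\in\arg\min_{q\in\Omega(x^k)}\Big\{\sum_if_i(q)+\tfrac12\|q-x^k\|^2\Big\}.$$

The *max step*, modelled on [10, 14], is

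$$y^k\in\arg\min_{q\in C}\Big\{\max_i\frac{f_i(q)-f_i(x^k)}{\lambda_ke_i^k}+\tfrac12\|q-x^k\|^2\Big\}.$$

Both minima exist by coercivity. Comparison with $q=x^k$ shows that the max step satisfies

$$f_i(x^k)-f_i(y^k)\ge\tfrac a2s_k^2\qquad\text{for every }i.\tag{4.1}$$

Both steps are admissible with $\epsilon=0$, because a point that strictly improves all regularized objectives has a smaller scalarized value.

### 4.3. Convergence Analysis

In this subsection $\sum\delta_k<\infty$ and $\{x^k\}$ is a bounded $\delta$-run. Let $K$ be its set of cluster points. Let $L$ be a Lipschitz constant of all $f_i$ on a ball containing the $1$-neighborhood of all $x^k$ and $y^k$. The letter $M$ denotes constants independent of $k$.

The sequence $f_i(x^k)+LR_k$ is nonincreasing and bounded. Hence $F(x^k)$ and $F(y^k)$ have a common limit. Subtracting a constant vector from $F$, we assume that **this limit is $0$**.

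**Proposition 4.1.** *For all $i$ and $k$,*

$$0\le\sum_{l>k}\big(f_i(x^l)-f_i(y^l)\big)\le f_i(y^k)+LR_k.\tag{4.2}$$

*Moreover, $\sum s_k^2<\infty$, the set $K$ is compact and connected, $F=0$ on $K$, and every point of $K$ is Pareto-Clarke critical.*

*Proof.* Summing $f_i(x^l)\le f_i(y^{l-1})+L\delta_{l-1}$ gives (4.2). Since $\sup\sigma_k<1$, Proposition 3.1(i) then gives $\sum s_k^2<\infty$. Thus $x^{k+1}-x^k\to0$, and the cluster set of a bounded sequence with this property is connected. Continuity gives $F=0$ on $K$.

Let $z\in K$ and $q\in C$. If $F(q)\prec0$, then $q\in\Omega(x^k)$ for large $k$. Passing to the limit in (3.1) along a subsequence gives

$$\max_if_i(q)\ge-\tfrac b2\|q-z\|^2 .$$

For all other $q\in C$ this inequality is trivial. Given $v\in T_C(z)$, apply it to points $z+\tau_jv_j\in C$ with $\tau_j\downarrow0$ and $v_j\to v$. This gives $\max_if_i^\circ(z;v)\ge0$. □

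So summable errors preserve the criticality of cluster points, and only full convergence is in question. We use the quasi-Fejér technique; see [8]. Call $q\in C$ *good* if there is a summable sequence $\gamma_k\ge0$ such that, for all large $k$,

$$\langle x^k-y^k,q-y^k\rangle\le\gamma_k.\tag{4.3}$$

Since $\sum\sigma_ks_k<\infty$, Proposition 3.1(ii) shows that $q$ is good whenever $q\in\Omega(y^k)$ for all large $k$.

**Lemma 4.2.** *A good point is equidistant from all points of $K$. If $q\in K$ and, for some $\rho>0$, (4.3) holds for all large $k$ with $\|y^k-q\|<\rho$, then $x^k\to q$.*

*Proof.* Inequality (4.3) implies

$$\|x^{k+1}-q\|^2\le\|x^k-q\|^2+2\gamma_k+M\delta_k .$$

So $\|x^k-q\|$ converges when $q$ is good, which proves the first claim.

For the second, let $0<\varepsilon<\rho/2$. Choose a large $k$ with $\|x^k-q\|^2+\sum_{l\ge k}(2\gamma_l+M\delta_l)<\varepsilon^2$ and $s_l<\rho/2$ for $l\ge k$. By induction, all later iterates stay within $\varepsilon$ of $q$. □

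**Theorem 4.3.** *A bounded $\delta$-run with $\sum\delta_k<\infty$ converges to a Pareto-Clarke critical point in each of the following cases:*

(a) *$\delta_k=0$ for all large $k$;*

(b) *$\min\{m,n\}=1$;*

(c) *$F$ is convex, $\min\{m,n\}=2$, and $\sum k\delta_k<\infty$;*

(d) *the run uses max steps, and $\sum\sqrt{R_k/k}<\infty$;*

(e) *$C=\mathbb R^n$, and $F$ is convex and real analytic on $\mathbb R^n$.*

*Proof.* Fix $z\in K$. By Proposition 4.1, only convergence has to be shown.

**(a)** By (4.2), $F(y^k)\succeq0=F(z)$ for large $k$. So $z$ is good.

**(b)** Let $m=1$. If $f_1\ge0$ on $C$, then $z$ is good. Otherwise take $p\in C$ with $f_1(p)<0$. The points $p+\tau(z-p)$ are good for small $\tau\ge0$. For $z'\in K$, the affine function $\|\cdot-z\|^2-\|\cdot-z'\|^2$ vanishes at these points, hence also at $z$. Thus $z'=z$.

Let $n=1$, and suppose that $K$ is a nondegenerate interval. Take $z$ in its interior. If $k$ is large and $y^k$ is near $z$, then $x^k,y^k\in K$, so $s_k=0$ by Proposition 3.1(i). Lemma 4.2 gives $x^k\to z$, a contradiction.

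**(c)** Since $\sum R_k=\sum k\delta_k<\infty$, it suffices to prove

$$\langle x^k-y^k,z-y^k\rangle\le M(R_k+\sigma_ks_k)\tag{4.4}$$

for large $k$ with $y^k$ near $z$. Call step $k$ *blocked* if $s_k>0$ and $f_i(x^k)=f_i(y^k)<0$ for some $i$. For unblocked steps, (4.4) follows from (4.2) and Proposition 3.1(iii) with $q=z$. For a blocked step, put $\tau=-f_i(y^k)$. By (4.2), $0<\tau\le LR_k$.

*Case $m=2$.* Fix $p\in C$, depending only on $i$, with $f_i(p)<0$. For large $k$, the point

$$q=z+\frac{\tau}{|f_i(p)|}(p-z)$$

lies in $C$ and satisfies $f_i(q)\le f_i(y^k)$ and $\|q-z\|\le MR_k$. The other index $j$ has $f_j(y^k)<f_j(x^k)$ by Proposition 3.1(i), and $f_j(q)-f_j(y^k)\le MR_k$ by (4.2). Proposition 3.1(iii) applied to $q$ now gives (4.4).

*Case $n=2$.* Suppose that $K$ is not a point. Consider any interior point $q$ of $\operatorname{conv}K$. For each $j$, either $f_j(q)<0$, or $f_j$ vanishes on $\operatorname{conv}K$ and is therefore nonnegative everywhere. So $q\in\Omega(y^k)$ for large $k$, and $q$ is good. By Lemma 4.2, good points lie on a line. Hence $\operatorname{conv}K$ has empty interior, and $K$ is a segment.

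Take $z$ to be its midpoint. Use orthonormal coordinates $(u,w)$ with $z=0$ and $K\subset\{w=0\}$. If some $f_j$ is negative at a point $p$, convexity gives $f_j\le-c|w|$ on the triangle $\operatorname{conv}(K\cup\{p\})$ for some $c>0$. We can therefore fix $c>0$ and $\rho\in(0,1)$ such that:

- $[-2\rho,2\rho]\times\{0\}\subset K$;
- if $f_j$ takes a negative value on one side of the axis, then $f_j\le-c|w|$ on the half of $B_{2\rho}$ lying on that side.

Consider a blocked step with $\|y^k\|<\rho$ and $s_k<\rho$. The point $y^k$ is off the axis, say $w(y^k)>0$. Put

$$q_\pm=y^k\pm\rho\,(x^k-y^k)/s_k .$$

As $f_i$ equals $-\tau$ at both $x^k$ and $y^k$, convexity gives $f_i(q_\pm)\ge-\tau$. Hence $w(q_\pm)\le\tau/c$. Since $w(q_+)+w(q_-)>0$, it follows that $|w(q_+)|\le\tau/c$. So $f_j(q_+)\le L\tau/c$ for every $j$.

Now $x^k\in[y^k,q_+]$, and therefore

$$f_j(x^k)-f_j(y^k)\le\frac{s_k}\rho\big(f_j(q_+)-f_j(y^k)\big)\le MR_ks_k\qquad\text{for every }j.$$

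Proposition 3.1(i) yields $s_k\le MR_k$, and (4.4) follows. Thus $x^k\to z$, a contradiction.

**(d)** Fix $i$, and list the indices $k$ with $f_i(y^k)<0$ as $k_1<k_2<\cdots$. By (4.1) and (4.2),

$$\sum_{l>r}s_{k_l}^2\le MR_{k_r}\le MR_r .$$

As in Copson's inequality [11], the Cauchy–Schwarz inequality on dyadic blocks gives

$$\sum_{l\ge2}s_{k_l}\le M\sum_{j\ge0}\sqrt{2^jR_{2^j}} .$$

The right side is finite by Cauchy condensation. So $s_k$ is summable over the indices where $F(y^k)\succeq0$ fails. At all other indices $z\in\Omega(y^k)$. Hence $z$ is good.

**(e)** We use the faithful convexity of analytic convex functions [12]. Let $p$ be in the relative interior of $\operatorname{conv}K$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(K-K)$, and put $q^k=y^k+\Pi(p-y^k)$. Then $q^k\to p$.

If $f_i(p)<0$, then $f_i(q^k)\le f_i(y^k)$ for large $k$. Otherwise $f_i$ vanishes on $\operatorname{conv}K$, and by analyticity on $p+V$. A finite convex function that is constant on a line is constant on each parallel line, so $f_i(q^k)=f_i(y^k)$.

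Thus $q^k\in\Omega(y^k)$ for large $k$, and Proposition 3.1(ii) gives

$$\langle\Pi(x^k-y^k),\Pi(p-y^k)\rangle\le M\sigma_ks_k .$$

As in Lemma 4.2, $\|\Pi(x^k-p)\|$ converges. So $p$ is equidistant from all points of $K$. Letting $p\to z$ gives $K=\{z\}$. □

## 5. Divergence Examples

### 5.1. The sum step

In these examples one objective is a height $w$, and the descent constraint for the others acts as a sloping floor. The iterates slide down the floor, and a small error changes its slope.

For $|v|\le\frac25$, let $\theta(v)\in[-\frac12,\frac12]$ solve $\theta/(1+\theta^2)=v$. This function is $3$-Lipschitz, and $|\theta(v)|\le\frac54|v|$. With $\theta=\theta(v)$, a *slide with velocity $v$* is the move $(u,w)\mapsto(u+v,\,w-\theta v)$. It preserves $\theta u+w$, does not increase $w$, and satisfies

$$-(v,-\theta v)=(0,1)+\frac1{1+\theta^2}(-\theta,-1).\tag{5.1}$$

Throughout this subsection $C=\mathbb R^n$, $\sigma_k=0$, and the last objective is $w+\varphi$. It is coercive, so every $\Omega(x)$ is compact. After adding a constant to $F$, all hypotheses of [1, Theorem 4.2] on the problem and the parameters hold.

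**A zigzag schedule.** Suppose that $\delta_k>0$ for infinitely many $k$. Choose $0=k_0<k_1<\cdots$ such that $\delta_{k_r}>0$ and $N_r:=k_r-k_{r-1}\ge2^{r+2}$ for $r\ge1$. Put

$$v_r=(-1)^{r-1}/N_r,\qquad\theta_r=\theta(v_r),\qquad\varepsilon_r=\min\{\delta_{k_r}|v_r|,\,2^{-r}\},\qquad\varepsilon_0=1 .$$

Stage $r$ consists of the iterations $k_{r-1}<k\le k_r$, each a slide with velocity $v_r$. Starting from $u=0$, the stages carry $u$ alternately to $1$ and back to $0$. Together the slides lower $w$ by $\sum|\theta_r|<\frac12$.

**Theorem 5.1.** *Let $\delta_k>0$ for infinitely many $k$. There is a $C^\infty$ quasiconvex $F:\mathbb R^2\to\mathbb R^2$ with a bounded divergent $\delta$-run that uses sum steps.*

*Proof.* Start at the origin and follow the schedule. At the end of stage $r$, lower $w$ by $\varepsilon_r$. Make no other errors. The sequence stays in $B_2$ and diverges. It remains to construct $F$.

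Stage $r$ lies on the graph over $[0,1]$ of an affine function $\ell_r$ with slope $-\theta_r$. Because the slopes alternate in sign, $\ell_r-\ell_{r+1}\ge\varepsilon_r$ on $[0,1]$. Put

$$\psi_r^0(u)=\ell_r(u)+\operatorname{dist}(u,[0,1])\sum_{i\ge r}\big(|\theta_i|+|\theta_{i+1}|\big).$$

These functions are convex, and $\psi^0_r-\psi^0_{r+1}\ge\varepsilon_r$ on all of $\mathbb R$.

Let $\rho_r=\frac15\min\{\varepsilon_{r-1},\varepsilon_r\}$. Replace the distance above by a mollification of the distance to a slightly larger interval. This gives a smooth convex $\psi_r$ with $\psi_r=\ell_r$ on $[0,1]$, with $|\psi_r-\psi_r^0|\le\rho_r$, and with bounded derivatives of every positive order. In particular, $\psi_r-\rho_r>\psi_{r+1}+\rho_{r+1}$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[1,\infty)$, and $\chi'(0)>0$. Define

$$\chi_r(u,w)=\chi\Big(\frac{\psi_r(u)-w}{\rho_r}\Big),\qquad g=\sum_r\omega_r\chi_r .$$

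Here the $\omega_r>0$ decrease so fast that $g\in C^\infty$, $\|\nabla g\|\le\frac12$ and $\|\nabla^2g\|\le\frac12$.

By construction, $\chi_{r+1}>0$ implies $\chi_r=1$. Hence, for $\tau\in[0,1)$,

$$\Big\{g\le\sum_{i<r}\omega_i+\tau\omega_r\Big\}=\{\chi_r\le\tau\},$$

which is a vertical translate of the epigraph of $\psi_r$. Every other sublevel set is empty or the whole plane. So $g$ is quasiconvex.

On the segment of stage $r$, the function $g$ is constant and $\nabla g=\eta_r(-\theta_r,-1)$ for some $\eta_r\in(0,\frac12]$. Take $F=(g,\,w+\varphi)$. By (5.1), Proposition 3.2 applies with $\mu_1=1/(\eta_r(1+\theta_r^2))\ge1$. So every slide is the unique sum step. □

With three objectives, a single convex problem defeats all of these error sequences.

**Theorem 5.2.** *There is one $C^\infty$ convex map $F:\mathbb R^3\to\mathbb R^3$ with the following property. Whenever $\delta_k>0$ for infinitely many $k$, some starting point admits a bounded divergent $\delta$-run that uses sum steps.*

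*Proof.* Let $\{\vartheta_j\}$ list the numbers $\theta(\pm1/N)$, $N\ge3$, each infinitely often. In coordinates $(u,w,t)$, put

$$H_j=t-2^{-j}\Big(1+\frac{\vartheta_ju+w}{30}\Big).$$

On $B_5$ the bracket lies in $[\frac45,\frac65]$, so $H_j<H_{j+1}$. Take $g$ and $\eta_j$ from Lemma 2.1, and set

$$F=(g,\ -t+\varphi,\ w+\varphi).$$

This map does not depend on $\{\delta_k\}$.

Given the schedule, choose $j(r)$ with $\vartheta_{j(r)}=\theta_r$ and $2^{1-j(r)}\le\min\{\varepsilon_{r-1},\varepsilon_r\}$. Start on the plane $H_{j(1)}=0$ at $u=w=0$. During stage $r$, slide with $t$ fixed, which keeps $H_{j(r)}=0$.

At the end of the stage, change $t$ so that $H_{j(r+1)}=0$. The old and new values of $t$ lie in $(0,\varepsilon_r]$, so this error is allowed. The sequence stays in $B_2$ and diverges.

With $j=j(r)$ and $\beta=2^{-j}/30$, we have $\nabla g=\eta_j(-\beta\theta_r,-\beta,1)$ during stage $r$. By (5.1), Proposition 3.2 applies with

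$$\mu_2=\frac1{\beta(1+\theta_r^2)}\ge1,\qquad\mu_1=\frac{\mu_2}{\eta_j}\ge1 .$$

So every slide is the unique sum step. □

**Remark 5.3.** In both examples, $\|x^{k+1}-y^k\|\le\delta_k\min\{1,s_k\}$. So it does not help to measure the displacement relative to the step length. By Theorem 4.3(e), "$C^\infty$" cannot be replaced by "real analytic" in Theorem 5.2.

In the next example the errors act as accelerations, which explains the weight $k$.

**Theorem 5.4.** *Let $\sum k\delta_k=\infty$. There is a $C^\infty$ convex $F:\mathbb R^2\to\mathbb R^2$ with a bounded divergent $\delta$-run that uses sum steps.*

*Proof.* Decreasing the $\delta_k$, we may assume that $R_1\le\frac14$ and $\sum R_k=\infty$. If $\sum\delta_k=\infty$, first keep only mass $2^{-j}$ on disjoint blocks of indices, the $j$th lying beyond $2^j$. Then rescale.

For integers $p<q$, the *burst*

$$\min\{R_p-R_k,\ R_k-R_q\},\qquad p\le k\le q,$$

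vanishes at both ends, and its $k$th increment has modulus at most $\delta_k$. Its sum tends to infinity as $q\to\infty$. Choose $q$ so that the sum is at least $60$, and rescale the burst to have sum $1$. Concatenate such bursts with signs $+,-,+,\dots$, starting at $p=1$.

Add $\xi\sum_{l\ge k}2^{-l}\delta_l$ to the $k$th term, where $\xi\in(0,\frac1{60})$ is chosen outside a countable set so that no term vanishes. We obtain numbers $v_k\ne0$ with

$$|v_{k+1}-v_k|\le\delta_k/30,\qquad|v_k|\le R_k/30 .$$

The sums $u_k=\sum_{l<k}v_l$ lie in $[0,\frac32]$ and do not converge. Summation by parts gives $\sum v_k^2\le R_1/20$.

Let $x^1=0$. Obtain $y^k$ from $x^k$ by a slide with velocity $v_k$, and put $x^{k+1}=y^k+(0,\delta_k)$. The sequence stays in $B_2$ and diverges.

With $\theta_k=\theta(v_k)$, the affine function $H_k=\langle(-\theta_k,-1),\,\cdot-y^k\rangle$ vanishes at $x^k$ and $y^k$. On $B_5$,

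$$H_{k+1}-H_k=\delta_k-(\theta_{k+1}-\theta_k)(u-u_{k+1})\ge\tfrac3{10}\delta_k ,$$

and $H_{k+1}=H_k$ when $\delta_k=0$. Apply Lemma 2.1 to the distinct $H_k$, and take $F=(g,\,w+\varphi)$. By (5.1) and Proposition 3.2, every slide is the unique sum step. □

**Corollary 5.5.** *The table in Section 1 gives necessary and sufficient conditions for safety.*

*Proof.* Sufficiency is Theorem 4.3(a)–(c). If $\sum\delta_k=\infty$, take $F$ constant and let the errors move back and forth between two points.

The other necessity statements are Theorems 5.1, 5.2 and 5.4. To increase $m$, replace $g$ by $r$ copies of $g/r$. To increase $n$, add the squared norm of the new variables to the last objective and start those variables at zero. Neither change affects the sum steps. □

### 5.2. Arbitrary selection rules

A *rule* selects an admissible step at every iteration. It may use the problem, the sequence $\{\delta_k\}$, and the whole past of the run.

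**Theorem 5.6.** *Let $m,n\ge2$, and fix parameters as in Section 4.1. The following are equivalent:*

(i) *$\sum\sqrt{R_k/k}<\infty$.*

(ii) *On every quasiconvex problem, all bounded $\delta$-runs that use max steps converge.*

(iii) *On every quasiconvex problem, some rule makes all bounded $\delta$-runs converge.*

*Proof.* Theorem 4.3(d) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails. If $\sum\delta_k=\infty$, a constant $F$ refutes (iii). So assume $0<R_k\to0$. It suffices to treat $m=n=2$, since we may repeat an objective and replace $C$ by $C\times\{0\}$.

*Step 1: the time scales.* Let $I_j=\{k:4^{-j-1}<R_k\le4^{-j}\}$. Since

$$\sum_{k\in I_j}\sqrt{R_k/k}\le2^{1-j}\sqrt{|I_j|},$$

the series $\sum2^{-j}\sqrt{|I_j|}$ diverges over one parity class of $j$. In that class, keep the $j$ for which $I_j$ is nonempty and at least as large as all its predecessors. The terms discarded between one kept term and the next total at most one third of the former. So the series still diverges over the kept indices $j_1<j_2<\cdots$.

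Put

$$N_r=|I_{j_r}|,\qquad k_r=\max I_{j_r},\qquad h_r=4^{-j_r}/32,\qquad\theta_r=\sqrt{8bh_r/N_r}.$$

Then $h_{r+1}\le h_r/16$, $\theta_r\downarrow0$, and $\sum h_r/\theta_r=\infty$. Also,

$$\sum_{k=k_r}^{k_{r+1}-N_{r+1}}\delta_k>4^{-j_r-1}-4^{-j_r-2}=6h_r.\tag{5.2}$$

Dropping finitely many $r$, assume $\theta_1\le\frac12$ and $h_1\le\frac15$. Choose $u_r\in[0,1]$ with $|u_r-u_{r-1}|\le h_r/(2\theta_r)$, taking each of the values $0$ and $1$ infinitely often.

*Step 2: the problem.* Define continuous functions $U$ and $\Theta$ on $(0,\infty)$ by

$$U=u_r\ \text{ on }[4h_{r+1},3h_r],\qquad\Theta=\theta_r\ \text{ on }[5h_{r+1},4h_r].$$

Interpolate affinely in the gaps, and extend by constants to the right. Then $\Theta$ is nondecreasing and $\Theta|U'|\le\frac12$. Put

$$\Gamma(\alpha,u)=\alpha+\Theta(\alpha)|u-U(\alpha)|\quad(\alpha>0),\qquad\Gamma(\alpha,u)=\alpha\quad(\alpha\le0).$$

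This function is continuous, it is convex and $\frac12$-Lipschitz in $u$, and $\Gamma(\alpha,u)-\alpha/2$ is nondecreasing in $\alpha$. Hence the equation $\Gamma(A,u)=w$ defines a function $A(u,w)\le w$. It is increasing and $2$-Lipschitz in $w$, and $1$-Lipschitz in $u$.

The sets $\{A\ge\alpha\}=\{w\ge\Gamma(\alpha,u)\}$ are convex. So

$$F=(w,\,-A),\qquad C=[0,1]^2$$

is a Lipschitz quasiconvex problem. Let $D_r=\{x\in C:A\ge h_r,\ w\le3h_r\}$. Admissible steps preserve $D_r$, and on this set $A=w-\theta_r|u-u_r|$.

*Step 3: without errors, every rule takes a point of $D_r$ to the line $u=u_r$ within $N_r$ steps.* Let $y$ be an admissible step from $x\in D_r$ with $u(y)\ne u_r$. Write $y-x=(\Delta u,\Delta w)$ and $\varsigma=\operatorname{sign}(u_r-u(y))$. From $F(y)\preceq F(x)$ we get $|\Delta w|\le\theta_r|\Delta u|$.

The direction $d=(\varsigma,-\theta_r/2)$ is feasible at $y$ and decreases both objectives at rate $\theta_r/2$. Inserting $q=y+\tau d$ in (3.1), dividing by $\tau$ and letting $\tau\downarrow0$ gives

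$$\frac{\theta_r}{2b}\le\langle y-x,d\rangle+\tfrac12\|y-x\|\,\|d\|\le\varsigma\Delta u+\Big(\frac{\theta_r^2}2+\frac{1+\theta_r^2}2\Big)|\Delta u|\le\varsigma\Delta u+\tfrac34|\Delta u|.$$

Hence $\varsigma\Delta u\ge\theta_r/(4b)$. So each step that misses the line reduces $|u-u_r|$ by at least $\theta_r/(4b)$. On $D_r$ we have $|u-u_r|\le2h_r/\theta_r=N_r\theta_r/(4b)$, which proves the claim.

*Step 4: the errors.* Start in $D_1$, off the line $u=u_1$. We arrange by induction that $x^k\in D_r$ for some $k\le k_r-N_r+1$. Once this happens, make no errors until $u(y^k)=u_r$. By Step 3, this occurs for some $k\le k_r$.

Put $h=h_{r+1}$. From that iteration on, let the error lower $w$ by

$$\min\{\delta_k/2,\ (w(y^k)-3h)_+\},$$

until $w(x^{k+1})\le3h$. Steps do not increase $w$, so by (5.2) this phase ends with $k+1\le k_{r+1}-N_{r+1}+1$.

While $w\ge4h$, the point stays on the line $u=u_r$. Indeed, the nonnegative function $f_1+f_2=w-A$ vanishes there, so Proposition 3.1(i) forces $s_k=0$. In particular, $A=4h$ when the height $4h$ is crossed.

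The remaining errors lower $w$ by at most $h$ in total, so they lower $A$ by at most $2h$. Steps do not lower $A$. The phase therefore ends with $A\ge2h$, hence in $D_{r+1}$. This completes the induction.

Thus $u(y^k)$ takes every value $u_r$ in turn. Since $\delta_k\to0$, the run has cluster points with $u=0$ and with $u=1$, whatever the rule. So (iii) fails. □

**Remark 5.7.** The algorithm of [1] stops at a Pareto-Clarke critical point. This test never triggers in Theorems 5.1, 5.2 and 5.4, because the gradients of the objectives are linearly independent at every iterate.

If all $\delta_k>0$, the test can also be avoided in Step 4. At a point with $A>0$ off the curve $u=U(w)$, the feasible direction $(\operatorname{sign}(U(A)-u),-\Theta(A)/2)$ makes both Clarke derivatives negative. In each lowering phase, keep the iterates off this curve by horizontal errors, each at most $\delta_k/2$ and of total size at most $\xi=h/3$. Lowering does not increase $w-A$ while $A\ge4h$, so $w\le4h+\xi$ if and when $A$ first reaches $4h$. The phase still ends with $A\ge4h-2(h+\xi)-\xi=h$.

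## 6. Conclusion

Amir and Petrot [1] proved full convergence with inexact optimality and exact descent. We showed that exact descent is essential to their theorem. If the iterates may be displaced infinitely often, then no bound on the displacements guarantees convergence, even for two smooth quasiconvex objectives or three smooth convex ones.

The max step removes this extreme sensitivity. On quasiconvex problems it tolerates every error sequence that any selection rule can tolerate, but for $m,n\ge2$ this still falls short of Rockafellar's condition. For example, let $\delta_k=k^{-2}\log^{-\beta}(k+1)$. These errors are safe for convex problems with $\min\{m,n\}=2$ exactly when $\beta>1$. The best rule tolerates them on all quasiconvex problems exactly when $\beta>2$. We have not determined the exact threshold for the best rule within the convex class.
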